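\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ncrank}{ncrank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{Bounding the Ranks of Intermediate Derivatives\\ via Landau--Kolmogorov Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascading low-rank fitting (Song, 2026) represents high-order dynamics in generative models by accumulating low-rank corrections to one weight matrix. Its parameter count is governed by the generic ranks $r_0,r_1,r_2,\dots$ of a matrix function and its successive derivatives. The Leibniz rule limits how fast these ranks can grow. We study how fast they can fall.

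We prove that every smooth matrix function satisfies $r_j\le r_0+\sqrt{j\,r_0\,r_{j+1}}$. The inequality is sharp for every $j$, and we find the exact maximum of $r_j$ under any bounds on $r_0$ and $r_{j+1}$. More generally, for all $j<m$ we determine the maximum of $r_j$ under bounds on $r_0$ and $r_m$ to within a factor of two. The examples are explicit rational matrices. One of them has rank one and a $(j+1)$-th derivative of rank one, while its $j$-th derivative has rank $1+\lfloor\sqrt j\rfloor$. Finally, we classify all triples $(r_0,r_1,r_2)$. The cone they generate has infinitely many extreme rays, so no finite list of linear inequalities describes the possible rank sequences.
\end{abstract}

\section{Introduction}

Flow matching~\cite{flow} learns the velocity of a path from noise to data, and its high-order variants~\cite{shl} learn further time derivatives as well. To share parameters between the orders, Song~\cite{song} proposed cascading low-rank fitting. In this method each derivative of a weight matrix $W(t)$ is obtained from the previous one by subtracting a low-rank adapter~\cite{lora}. The adapters are $L,L',L'',\dots$, where $L=W-W'$, and every smooth $L$ arises from some $W$. The cost of the method thus depends on the sequence $r_i=\rank(L^{(i)})$. Song derived from the Leibniz rule that
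\begin{equation}\label{eq:leibniz}
r_j\le (j-i+1)\,r_i\qquad\text{for } i<j,
\end{equation}
showed that $r_i=i+1$ can occur, and stated a rank matching lemma according to which every finite positive sequence obeying \eqref{eq:leibniz} occurs. The method gains most when the ranks decay, and \eqref{eq:leibniz} puts no limit on decay. This leads to our question: if $L$ and $L^{(m)}$ both have low rank, how large can the ranks in between be? With the supremum norm in place of the rank, this is the classical problem of Landau~\cite{landau} and Kolmogorov~\cite{kolmogorov}. We are not aware of an earlier treatment for rank.

\begin{definition}[extremal rank]
For a real $C^\infty$ matrix function $L$ on an open interval, let $\rank(L)=\max_t\rank(L(t))$ and $r_i=\rank(L^{(i)})$ for $i\ge0$. For analytic $L$ these are the generic ranks. Let $\Phi_{j,m}(r,s)$ be the maximum of $r_j$ over all $L$, of any size, with $r_0\le r$ and $r_m\le s$.
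\end{definition}

Our indices start at $0$, whereas those of \cite{song} start at $1$. The answer is expressed through
\[
\Delta_s(N)=\max\{p_1+\dots+p_s \;:\; p_1,\dots,p_s\in\mathbb{Z}_{\ge0},\ p_1^2+\dots+p_s^2\le N\},
\]
where $\Delta_0(N)=0$. This is an integer version of $\min\{N,\sqrt{Ns}\}$.

\begin{theorem}[Landau--Kolmogorov inequalities for rank]\label{thm:main}
Let $1\le j<m\le 2j$, $r\ge1$ and $s\ge0$. Put $d=m-j$ and $\ell=2j+1-m$. Then
\[
dr+\Delta_s(\ell r)\ \le\ \Phi_{j,m}(r,s)\ \le\ 2\,\big(dr+\Delta_s(\ell r)\big).
\]
For $m=j+1$ the lower bound is exact: $\Phi_{j,j+1}(r,s)=r+\Delta_s(jr)$. In particular, every smooth matrix function satisfies
\begin{equation}\label{eq:landau}
r_j\le r_0+\sqrt{j\,r_0\,r_{j+1}},
\end{equation}
and equality occurs with $(r_0,r_{j+1})=(r,s)$ whenever $jr/s$ is the square of a positive integer.
\end{theorem}

Since $d+\ell=j+1$, the Leibniz bound is $dr+\ell r$, and the theorem replaces its second term by $\Delta_s(\ell r)$. For instance, $\Phi_{j,j+1}(1,1)$ is $1+\lfloor\sqrt j\rfloor$, where \eqref{eq:leibniz} allows $1+j$. In the omitted range $m>2j$ we have $\Phi_{j,m}(r,s)=(j+1)r$. To see this, take $r$ diagonal copies of the matrix $uu^\top$ from \cite{song}, with $u=(1,t,\dots,t^j)^\top$. It has degree $2j$, and its $j$-th derivative at $0$ is invertible.

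\paragraph{Consequences for rank sequences}
Applying \eqref{eq:landau} to $L^{(i)}$ gives a lower bound on the size of the next adapter: if $i<j$ and $r_i<r_j$, then $r_{j+1}\ge (r_j-r_i)^2/((j-i)r_i)$. In Section~\ref{sec:three} we use the exact form of the inequality to classify all triples $(r_0,r_1,r_2)$, and we show that rank sequences generate a non-polyhedral cone. These results contradict the rank matching lemma of \cite{song}, whose proof assumes that every sequence obeying \eqref{eq:leibniz} splits into certain block profiles. Inequality \eqref{eq:landau} also measures the discrepancy. The sequence $(1,2,\dots,j+1,1)$ obeys \eqref{eq:leibniz}, but if a rank sequence lies between $\theta$ and $C\theta$ times it for some $\theta>0$, then $C\ge (j+1)/(1+\sqrt j)$.

\paragraph{The tools and their sources}
The construction in Section~\ref{sec:lower} uses a companion matrix of degree $\ell$, as in \cite{ddm}. The squares in $\Delta_s$ have a precursor in work of Klein and Spreij~\cite{ks}. Their rank formula for block Hankel matrices of derivatives gives $p^2$ for $uu^\top$ with $u=(1,\dots,t^{p-1})^\top$, once there are at least $p$ block rows and columns. Section~\ref{sec:exact} combines Hermite's two-point formula~\cite{hermite} with the comparison of degree and order of vanishing that is familiar from Wronskians. This gives the exact result for $d=1$ but may lose a factor $\sqrt d$ in general. Section~\ref{sec:gap} removes that loss through an inequality for the noncommutative rank~\cite{fr}. It uses the Ho--Kalman realization~\cite{hk}, a filtration of Harder--Narasimhan type~\cite{hn}, a random walk on subspaces in the spirit of evolving sets~\cite{mp}, and the rescaling step of combinatorial relaxation~\cite{murota,hirai}. Everything we need from these tools is proved below.

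\paragraph{Two elementary facts}
For $s\ge1$ and $e\ge0$, let $\phi_s(e)=\sum_{a=0}^{e-1}(2\lfloor a/s\rfloor+1)$.

\begin{fact}[sums of squares]\label{fac:squares}
Let $s\ge1$, $N\ge 0$ and $\Delta=\Delta_s(N)$.
\begin{enumerate}
\item[(a)] The minimum of $\sum_{a=1}^s p_a^2$ over nonnegative integers with sum $e$ is $\phi_s(e)$. It is attained when the $p_a$ differ by at most one. Hence $e\le\Delta$ if and only if $\phi_s(e)\le N$.
\item[(b)] We have $\Delta\le\min\{N,\sqrt{Ns}\}$. If $s\ge N$, then $\Delta=N$. If $s\le N$, then $\lfloor\sqrt{2Ns}\rfloor\le2\Delta$.
\end{enumerate}
\end{fact}

\begin{proof}
The square $p^2$ is the sum of the first $p$ odd numbers. So $\sum p_a^2$ is a sum of $e$ positive odd numbers, each used at most $s$ times, and (a) follows. The first two claims of (b) follow from $p\le p^2$, the Cauchy--Schwarz inequality, and the choice $p_a\in\{0,1\}$. If $s\le N$, then $s\le\Delta$. Write $\Delta+1=ps+b$ with $0\le b<s$. By (a),
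\[
s(N+1)\le s\,\phi_s(\Delta+1)=(\Delta+1)^2+b(s-b)\le(\Delta+1)^2+\Delta^2/4 .
\]
Therefore $2Ns\le\frac52\Delta^2+4\Delta<(2\Delta+1)^2$.
\end{proof}

\begin{fact}[local normal forms]\label{fac:local}
\
\begin{enumerate}
\item[(a)] If $L$ is smooth and $\rank(L)\le r$, then every open subinterval contains a smaller one on which $L=UV^\top$, where $U,V$ are smooth, have full column rank, and have at most $r$ columns.
\item[(b)] Let $U$ be smooth near $0$ with $s\ge1$ columns, and number its rows from $0$. After left multiplication by a constant invertible matrix, row $a$ is $O(t^{\lfloor a/s\rfloor})$ for every $a$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) Take a point where the rank is largest on the subinterval, and a largest invertible submatrix $L_{I,J}$ there. Near this point $L=L_{*,J}L_{I,J}^{-1}L_{I,*}$.

(b) The constant row vectors $x$ with $xU=O(t^c)$ form a subspace of codimension at most $cs$, and these subspaces decrease with $c$. Choose a basis in which each of them is spanned by a final segment.
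\end{proof}

Part (a) and the Leibniz rule give \eqref{eq:leibniz} for all smooth $L$. In Sections~\ref{sec:lower}--\ref{sec:gap}, the parameters $j,m,d,\ell,r,s$ are as in Theorem~\ref{thm:main}. Thus $d,\ell\ge1$, $j=\ell+d-1$ and $m=\ell+2d-1$.

\subsection{Building a large intermediate rank}\label{sec:lower}

We first build a block whose rank falls from $p$ to $1$. We then border a sum of such blocks by polynomials so that the whole matrix has rank $r$. Each row receives its own pole, which lets the construction work even for $r=1$.

\begin{lemma}[positive result, one block]\label{lem:block}
Let $z_0,\dots,z_{p-1}$ be distinct reals. There is a $p\times p$ matrix $H$, whose entries in row $i$ are linear combinations of $(t-z_i)^{-1},\dots,(t-z_i)^{-p}$, with $\rank(H^{(j)})=p$ and $\rank(H^{(m)})=1$.
\end{lemma}

\begin{proof}
For $0\le i,k<p$, the function $t^{p-1-k}(t-z_i)^{-m-p}$ is a linear combination of the powers $(t-z_i)^{-m-1},\dots,(t-z_i)^{-m-p}$. It is therefore the $m$-th derivative of a function $H_{ik}$ of the required form. The matrix $H^{(m)}$ is a nonzero outer product, so it has rank one.

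At infinity we have $(t-z_i)^{-m-p}=\sum_{c\ge0}\binom{m+p-1+c}{c}z_i^c\,t^{-m-p-c}$. The Vandermonde matrix $(z_i^c)_{0\le i,c<p}$ is invertible. So for some constant invertible $T$,
\[
(TH^{(m)})_{ik}=t^{-m-1-i-k}(1+O(1/t)).
\]
The Laurent series of $H$ at infinity has only negative powers. Integrating $d$ times term by term gives
\[
(TH^{(j)})_{ik}=(-1)^d\,\gamma_{ik}\,t^{-j-1-i-k}(1+O(1/t)),
\]
where
\[
\gamma_{ik}=\frac{(j+i+k)!}{(m+i+k)!}=\frac1{(d-1)!}\int_0^1y^{i+k}\,y^j(1-y)^{d-1}\,\d y .
\]
The matrix $(\gamma_{ik})$ is the Gram matrix of $1,y,\dots,y^{p-1}$ for a positive weight, so it is invertible. After multiplying row $i$ by $t^{j+1+i}$ and column $k$ by $t^k$, the matrix $TH^{(j)}$ tends to $(-1)^d(\gamma_{ik})$. Hence $\det H^{(j)}\not\equiv0$.
\end{proof}

\begin{lemma}[positive result, three prescribed ranks]\label{lem:lower}
Let $p_1,\dots,p_s$ be positive integers with $\sum_ap_a^2\le\ell r$, and let $\delta=\sum_ap_a$. There is a square rational matrix $L$ with $r_0=r$, $r_j=dr+\delta$ and $r_m=s$. Its poles can be placed outside any given bounded interval.
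\end{lemma}

\begin{proof}
Choose distinct reals $z_1,\dots,z_\delta$ outside the interval. Let $H$ be the $\delta\times\delta$ block-diagonal matrix whose blocks, of sizes $p_1,\dots,p_s$, come from Lemma~\ref{lem:block}, with pole $z_i$ in row $i$. Let $p(i)$ be the size of the block containing row $i$, and put $q_i=(t-z_i)^{p(i)}$. The $q_i$ are pairwise coprime, and their degrees add up to $\sum_ap_a^2\le\ell r$. Fix a monic polynomial $q$ of degree $\ell r$ that is divisible by all of them. Each $q_iH_{ik}$ is a polynomial. By the Chinese remainder theorem, there are polynomials $y_1,\dots,y_\delta$ of degree less than $\ell r$ with
\[
y_k\equiv q_iH_{ik}\pmod{q_i}\qquad\text{for all } i,k .
\]

Let $\omega=(1,t^\ell,\dots,t^{(r-1)\ell})$. Every polynomial of degree less than $\ell r$ equals $\omega v$ for a polynomial column $v$ of degree less than $\ell$. So there are an $r\times\delta$ matrix $Y$ and a column $v$, both of degree less than $\ell$, with $\omega Y=(y_1,\dots,y_\delta)$ and $\omega v=q-t^{\ell r}$. Let $J$ be the $r\times r$ matrix with ones just below the diagonal and zeros elsewhere. Put $F=t^\ell I_r-J+ve_r^\top$, where $e_r$ is the last standard basis vector. Then $F$ has leading term $t^\ell I_r$, and $\omega F=(0,\dots,0,q)$.

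Let $\Xi$ be the $\delta\times r$ matrix whose row $i$ is $\omega/q_i$ minus its polynomial part. Then $\Xi=O(1/t)$ at infinity. The matrix $\Xi F$ is polynomial because $q_i$ divides $q$. The matrix $\Xi Y-H$ is polynomial by the choice of the $y_k$. Define
\[
L=\begin{pmatrix}I_r\\ tI_r\\ \vdots\\ t^{d-1}I_r\\ \Xi\end{pmatrix}
\begin{pmatrix}F& tF&\cdots&t^{d-1}F& Y\end{pmatrix}.
\]
It factors through dimension $r$ and contains $F$ as a submatrix, so $r_0=r$.

For $0\le a,b<d$, the matrices $t^aY$, $t^b\,\Xi F$ and $\Xi Y-H$ are polynomial and are $O(t^{\ell+d-2})$ at infinity. Their degrees are thus less than $j$. Put $\Theta=(t^{a+b}F)_{0\le a,b<d}$, which has degree $\ell+2d-2=m-1$. We obtain
\[
L^{(j)}=\diag(\Theta^{(j)},H^{(j)}),\qquad L^{(m)}=\diag(0,H^{(m)}).
\]
Block $(a,b)$ of $\Theta^{(j)}$ is zero if $a+b<d-1$, and is $j!\,I_r$ if $a+b=d-1$. So $\Theta^{(j)}$ is invertible, and Lemma~\ref{lem:block} gives $r_j=dr+\delta$ and $r_m=s$.
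\end{proof}

\subsection{Upper bound from a two-point formula}\label{sec:exact}

Let $L$ be smooth with $r_0\le r$ and $r_m\le s$. Put $n=r_j$ and $\delta=n-dr$. In proving upper bounds we may assume $\delta>0$. Pass to an $n\times n$ submatrix and a subinterval on which $L^{(j)}$ is invertible. By Fact~\ref{fac:local}(a), after shrinking the interval and adding zero columns if needed,
\[
L=UV^\top,\qquad L^{(m)}=\widetilde U\widetilde V^\top ,
\]
where $U,V$ have $r$ columns and $\widetilde U,\widetilde V$ have $s$ columns. Translate so that $0$ lies in the interval, and define
\[
R(h)=\int_0^h(h-x)^jx^{d-1}L^{(m)}(x)\,\d x .
\]
We keep this setting through Section~\ref{sec:gap}. All estimates are for $h\to0^+$. By the Cauchy--Binet formula, an estimate for all minors of a given size is preserved under multiplication by constant matrices on either side.

\begin{lemma}[degree versus order of vanishing]\label{lem:twopoint}
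Let $\theta\in\R$. If every $\delta\times\delta$ minor of $R(h)$ is $O(h^{m\delta+\theta})$, then $d\delta+\theta\le d\ell r$.
\end{lemma}

\begin{proof}
The polynomial $w(x)=(h-x)^jx^{d-1}$ has degree $m-1$. Integration by parts gives
\[
R(h)=\sum_{i=0}^{m-1}(-1)^{m-1-i}\Big[w^{(m-1-i)}(x)\,L^{(i)}(x)\Big]_{x=0}^{x=h}.
\]
At either endpoint, $w^{(m-1-i)}$ is a constant times $h^i$. At $x=0$ the constant is zero for $i>j$ and nonzero for $i=j$. At $x=h$ it is zero for $i\ge d$. So there are constants $\alpha_i,\beta_i$, with $\alpha_j\ne0$, such that
\[
P=Q+R,\qquad P(h)=\sum_{i=0}^j\alpha_ih^iL^{(i)}(0),\qquad Q(h)=\sum_{i=0}^{d-1}\beta_ih^iL^{(i)}(h).
\]
Since $L^{(j)}(0)$ is invertible, $\det P$ is a nonzero polynomial of degree $jn$. We now bound its order of vanishing at $0$.

\emph{Minors of $Q$.} The columns of $Q(h)$ lie in the span of the columns of $U(h),\dots,U^{(d-1)}(h)$. So all minors of size greater than $dr$ vanish. Apply Fact~\ref{fac:local}(b) to $U$ and $V$. In the new bases, entry $(a,b)$ of $L(h)$ is $O(h^{\lfloor a/r\rfloor+\lfloor b/r\rfloor})$. By smoothness the same holds for $h^iL^{(i)}(h)$, and hence for $Q(h)$. For $0\le i\le dr$, every minor of $Q$ of size $dr-i$ therefore vanishes to order at least
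\[
2\sum_{a=0}^{dr-i-1}\lfloor a/r\rfloor\ \ge\ d(d-1)r-2(d-1)i .
\]

\emph{Minors of $R$.} The entries of $R$ are $O(h^m)$. By the hypothesis and Laplace expansion, every minor of size $\delta+i$ is $O(h^{m\delta+\theta+mi})$.

The determinant of $Q+R$ is a signed sum of products of a minor of $Q$ with the complementary minor of $R$. Since $m\ge2(d-1)$, every such product is $O(h^{d(d-1)r+m\delta+\theta})$. Hence
\[
d(d-1)r+m\delta+\theta\le j(dr+\delta).
\]
This is the claim, because $m-j=d$ and $j-d+1=\ell$.
\end{proof}

\begin{lemma}[negative result, exact for adjacent orders]\label{lem:exact}
We have $\delta\le\Delta_s(d\ell r)$.
\end{lemma}

\begin{proof}
If $s=0$, then $R=0$ and Lemma~\ref{lem:twopoint} applies with every $\theta$. This is a contradiction, so $\delta>0$ cannot occur in that case. Let $s\ge1$, and apply Fact~\ref{fac:local}(b) to $\widetilde U$ and $\widetilde V$. In the new bases, entry $(a,b)$ of $R(h)$ is $O(h^{m+\lfloor a/s\rfloor+\lfloor b/s\rfloor})$. So Lemma~\ref{lem:twopoint} applies with $\theta=\phi_s(\delta)-\delta$, and gives $\phi_s(\delta)+(d-1)\delta\le d\ell r$. Now use Fact~\ref{fac:squares}(a).
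\end{proof}

\subsection{Arbitrary gaps between the orders}\label{sec:gap}

For $d=1$, Lemmas~\ref{lem:lower} and~\ref{lem:exact} match. For larger $d$ we need more vanishing of the minors of $R$. To get it, we use the low rank of $L$ and the low rank of $L^{(m)}$ at the same time. We start with two statements of linear algebra.

\begin{lemma}[invariant subspaces suffice]\label{lem:walk}
Let $\lambda\ge1$ be an integer. Let $Z$ be an operator on a finite-dimensional real space $\cS$ with $Z^{\lambda+1}=0$, and let $C$ be a linear map defined on $\cS$. Suppose that $\dim C\cS'\ge\mu\dim\cS'$ for every $Z$-invariant subspace $\cS'$. Then for every subspace $\cV\subseteq\cS$, the restriction of $C(I-tZ)^{-\lambda}$ to $\cV$ has generic rank at least $\mu\dim\cV$.
\end{lemma}

\begin{proof}
Put $\Gamma=I-tZ$, and let $\rho(\cV,i)$ be the generic rank of $C\Gamma^{-i}$ on $\cV$. Define
\[
\sD\cV=\cV+Z\cV,\qquad \sE\cV=\{v\in\cV: Zv\in\cV\}.
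\]

\emph{Step 1: a concavity inequality.} We claim that for $i\ge1$,
\begin{equation}\label{eq:concave}
\dim\sD\cV+\dim\sE\cV=2\dim\cV,\qquad \rho(\sD\cV,i+1)+\rho(\sE\cV,i-1)\le2\rho(\cV,i).
\end{equation}
The equality holds because $Z$ induces an isomorphism $\cV/\sE\cV\to\sD\cV/\cV$. For the inequality, extend scalars to $\R(t)$ and consider
\[
\cV_-=\Gamma^{-i+1}\sE\cV\ \subseteq\ \cV_0=\Gamma^{-i}\cV\ \subseteq\ \cV_+=\Gamma^{-i-1}\sD\cV .
\]
Let $v=\Gamma^{-i}b\in\cV_0$, where $b=b(t)\in\cV$. Then $v'=\Gamma^{-i}b'+i\,\Gamma^{-i-1}Zb$ lies in $\cV_+$. Suppose that $v'\in\cV_0$, and put $c=\Gamma^{-1}b$. Since $i\ne0$, we get $Zc\in\cV$, and then $c=b+tZc\in\cV$. Thus $c\in\sE\cV$ and $v\in\cV_-$.

Let $\mathcal K_-,\mathcal K_0,\mathcal K_+$ be the intersections of the three spaces with $\ker C$. As $C$ is constant, differentiation induces an $\R(t)$-linear map $\mathcal K_0\to\mathcal K_+/\mathcal K_0$. We have just seen that its kernel lies in $\mathcal K_-$. So $\dim\mathcal K_++\dim\mathcal K_-\ge2\dim\mathcal K_0$. Subtracting this from the equality in \eqref{eq:concave} gives the inequality.

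\emph{Step 2: a random walk.} Start at $(\cV,\lambda)$. From a state $(\mathcal U,i)$ with $i\ge1$, move to $(\sD\mathcal U,i+1)$ or to $(\sE\mathcal U,i-1)$, each with probability $1/2$. With probability one the walk reaches a state $(\cV^*,0)$, where we stop it. By \eqref{eq:concave}, the quantity $\rho(\mathcal U,i)-\mu\dim\mathcal U$ is a bounded supermartingale. Hence
\[
\rho(\cV,\lambda)-\mu\dim\cV\ \ge\ \mathbb E\,[\dim C\cV^*-\mu\dim\cV^*].
\]
It remains to show that $\cV^*$ is always $Z$-invariant.

\emph{Step 3: the final subspace.} We have $\sD\mathcal U\subseteq\mathcal U'$ if and only if $\mathcal U\subseteq\sE\mathcal U'$. The same holds for $\sD^a$ and $\sE^a$, so $\sD^a\sE^a\mathcal U\subseteq\mathcal U\subseteq\sE^a\sD^a\mathcal U$. Both maps preserve inclusion, and therefore
\[
\sD^a\sE^a\sD^a=\sD^a,\qquad \sE^a\sD^a\sE^a=\sE^a .
\]
Split the moves of the walk into maximal runs of equal moves. If an interior run, of length $a$, is no longer than either neighbour, these identities let us delete a loop of $2a$ moves without changing $\cV^*$. The shorter walk still starts at height $\lambda$ and first reaches $0$ at its end. Repeat until there is no such run.

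The last run consists of moves $\sE$. It is longer than the run before it, if there is one, because that run starts at positive height. Going backwards, the absence of a deletable run forces each run to be longer than its predecessor. The total descent $\lambda$ is the alternating sum of the run lengths, so the last run has length at least $\lambda$. Thus, for some subspace $\mathcal U$,
\[
\cV^*=\sE^\lambda\mathcal U=\{v: Z^cv\in\mathcal U\text{ for }0\le c\le\lambda\}.
\]
This space is $Z$-invariant because $Z^{\lambda+1}=0$.
\end{proof}

For an $e\times e$ polynomial matrix $G$, let $\ncrank(G)$ be the minimum of $\codim\mathcal X+\codim\mathcal Y$ over subspaces $\mathcal X,\mathcal Y\subseteq\R^e$ such that $x^\top G(t)y\equiv0$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. This is the noncommutative rank of the span of the coefficients of $G$~\cite{fr}, but we use only the definition.

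\begin{lemma}[noncommutative rank versus Hankel rank]\label{lem:nc}
Let $\lambda\ge1$ and $0\le g\le\lambda$ be integers. Let $M_0,M_1,\dots\in\R^{e\times e}$ satisfy $M_c=0$ for $c>g$. Let $N$ be the rank of the block Hankel matrix $(M_{a+b})_{0\le a,b\le g}$, and put $G(t)=\sum_c\binom{\lambda-1+c}{c}M_ct^c$. Then
\[
\ncrank(G)^2\le N\cdot\rank(G).
\]
\end{lemma}

\begin{proof}
We may assume $N>0$. Let $\cS$ be the column space of the Hankel matrix. Let $Z$ delete the first block of a vector and append a zero block. It sends each block column to the next one, and the last to zero, so it acts on $\cS$ with $Z^{g+1}=0$. Let $B:\R^e\to\cS$ be the first block column, and let $C:\cS\to\R^e$ read the first block. Then $M_c=CZ^cB$ and $G=C(I-tZ)^{-\lambda}B$. Let $\cV$ be the image of $B$.

We build a chain of invariant subspaces from $\cS_0=0$ to $\cS$. Given $\cS_{a-1}\ne\cS$, choose an invariant $\cS_a\supsetneq\cS_{a-1}$ that minimizes $\mu_a=c_a/N_a$, where
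\[
N_a=\dim(\cS_a/\cS_{a-1}),\qquad c_a=\dim(C\cS_a/C\cS_{a-1}).
\]
Since $\cS_{a+1}$ was also a candidate at step $a$, we have $\mu_a\le\mu_{a+1}$. Put $b_a=\dim(\cV\cap\cS_a)-\dim(\cV\cap\cS_{a-1})$.

The restriction of $C(I-tZ)^{-\lambda}$ to $\cV$ is block triangular with respect to the chains $(\cV\cap\cS_a)_a$ and $(C\cS_a)_a$. By the choice of $\cS_a$, Lemma~\ref{lem:walk} applies with $\mu=\mu_a$ to the induced map $\cS_a/\cS_{a-1}\to C\cS_a/C\cS_{a-1}$. So the $a$-th diagonal block has rank at least $\mu_ab_a$, and
\[
\rank(G)\ge\sum_a\mu_ab_a .
\]

Let $\nu=\ncrank(G)$. For each $a\ge0$, the subspaces $\mathcal X=(C\cS_a)^\perp$ and $\mathcal Y=B^{-1}(\cS_a)$ are allowed in its definition. Since the $\mu_a$ are nondecreasing, it follows that for every $\mu\ge0$,
\[
\nu\le\sum_{a:\,\mu_a\le\mu}c_a+\sum_{a:\,\mu_a>\mu}b_a .
\]
Integrating over $\mu\in[0,\tau]$ gives
\[
\tau\nu\le\sum_aN_a\,\mu_a\max\{\tau-\mu_a,0\}+\sum_a\mu_ab_a\le N\tau^2/4+\rank(G).
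\]
Take $\tau=2\nu/N$.
\end{proof}

We now return to the setting of Section~\ref{sec:exact}.

\begin{lemma}[negative result, all gaps]\label{lem:gap}
For every integer $k$ with $1\le k\le m$,
\[
(d+k)\,\delta\le d\ell r+k\sqrt{(m+k)\,rs}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:twopoint}, it suffices to show that every $\delta\times\delta$ minor of $R$ vanishes to order at least $(m+k)\delta-k\sqrt{(m+k)rs}$. Restrict $L$ and $R$ to the rows and columns of one such minor. The factorizations of $L$ and $L^{(m)}$ persist. Orders of vanishing depend only on Taylor series, so we work with formal series $L=\sum_cA_ct^c$, $U=\sum_cU_ct^c$ and $V=\sum_cV_ct^c$. For suitable scalars $\kappa_c$,
\[
L^{(m)}(t)=m!\sum_{c\ge0}\binom{m+c}{c}A_{m+c}\,t^c,\qquad R(h)=h^m\sum_{c\ge0}\kappa_c\,h^cA_{m+c}.
\]

Call a pair $(X,Y)$ of $\delta\times\delta$ polynomial matrices in $h$ \emph{$g$-admissible} if $h^{c-g}XA_{m+c}Y$ is polynomial in $h$ for every $c\ge0$. The pair $(I,I)$ is $0$-admissible. Suppose $(X,Y)$ is $g$-admissible with $g<k$. Let $M_c$ be the value of $h^{c-g}XA_{m+c}Y$ at $h=0$, so that $M_c=0$ for $c>g$. Define $G$ and $N$ as in Lemma~\ref{lem:nc}, with $\lambda=m+1$.

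\emph{The rank of $G$.} The matrix $h^{-g}XL^{(m)}(ht)Y/m!$ has entries in $\R[t][[h]]$, and its value at $h=0$ is $G(t)$. Its minors of size $s+1$ vanish, so $\rank(G)\le s$.

\emph{The Hankel rank.} Put $U_c=V_c=0$ for $c<0$. For $0\le a,b\le g$,
\[
A_{m+a+b}=\sum_{i=-g}^{m+g}U_{a+i}V_{m+b-i}^\top .
\]
So the block matrix $(A_{m+a+b})_{a,b}$ has rank at most $(m+2g+1)r$. The matrix $(M_{a+b})_{a,b}$ is the limit, as $h\to0$, of $h^{-g}\diag(h^aX)_a\,(A_{m+a+b})_{a,b}\,\diag(h^bY)_b$. Hence $N\le(m+2g+1)r$.

\emph{The rescaling step.} Lemma~\ref{lem:nc} now gives $\nu_g:=\ncrank(G)\le\sqrt{(m+2g+1)rs}$. By the definition of $\ncrank$, there are constant invertible $X_0,Y_0$ and integers $\alpha+\beta=\nu_g$ such that every nonzero entry of every $X_0M_cY_0$ lies in the first $\alpha$ rows or in the first $\beta$ columns. Therefore the pair
\[
\big(\diag(hI_\alpha,I)\,X_0X,\ \ YY_0\diag(hI_\beta,I)\big)
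\]
is $(g+1)$-admissible. This step multiplies $\det X\det Y$ by a nonzero constant times $h^{\nu_g}$.

After $k$ steps we have a $k$-admissible pair $(X,Y)$, so $XRY$ is divisible by $h^{m+k}$. Taking determinants, $\det R$ vanishes to order at least $(m+k)\delta-\sum_{g<k}\nu_g$. The average of $m+2g+1$ over $0\le g<k$ is $m+k$. By concavity of the square root, $\sum_{g<k}\nu_g\le k\sqrt{(m+k)rs}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply Lemma~\ref{lem:lower} to the nonzero parts of a tuple attaining $\Delta_s(\ell r)$. If $d=1$ or $s=0$, this bound is exact by Lemma~\ref{lem:exact}. If $s\ge\ell r$, it equals $(j+1)r$ and is exact by \eqref{eq:leibniz}.

For $1\le s\le\ell r$, use Lemma~\ref{lem:gap} with $k=\ell$. Since $d+\ell=j+1$ and $m+\ell=2j+1$,
\[
\delta\le\frac{\ell}{j+1}\Big(dr+\sqrt{(2j+1)rs}\Big)\le dr+\sqrt{2\ell rs}.
\]
As $\delta$ is an integer, Fact~\ref{fac:squares}(b) gives $r_j=dr+\delta\le2dr+2\Delta_s(\ell r)$.

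Inequality \eqref{eq:landau} follows from the case $d=1$ and $\Delta_s(jr)\le\sqrt{jrs}$; it is trivial if $r_0=0$. If $jr=sp^2$, then Lemma~\ref{lem:lower} with $p_1=\dots=p_s=p$ gives equality.
\end{proof}

\begin{remark}
For $d\ge2$ we have not determined $\Phi_{j,m}$ exactly, and we do not know whether $r_j\le dr_0+\sqrt{\ell r_0r_m}$ always holds. The factor two can be removed asymptotically in some ranges. For example, let $m\to\infty$ with $d=o(\sqrt m)$. Then Lemma~\ref{lem:gap} with $k=\lceil d^{1/2}m^{3/4}\rceil$, together with Lemma~\ref{lem:lower}, gives $\Phi_{j,m}(r,r)=(1+o(1))\,r\sqrt m$ uniformly in $r$.
\end{remark}

\subsection{All patterns of three consecutive ranks}\label{sec:three}

For the first three ranks, only one constraint has to be added to \eqref{eq:leibniz} and Theorem~\ref{thm:main}.

\begin{theorem}[rank matching for three orders]\label{thm:three}
Let $a,b,c\in\{0,\dots,n\}$. A smooth $n\times n$ matrix function with $(r_0,r_1,r_2)=(a,b,c)$ exists if and only if
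\[
c\le2b,\qquad c\le a+2\lfloor b/2\rfloor,\qquad b\le a+\Delta_c(a).
\]
When it exists, it can be chosen rational.
\end{theorem}

\begin{proof}
\emph{Necessity.} The first condition is \eqref{eq:leibniz}. The third is Theorem~\ref{thm:main} with $j=1$, and is trivial if $a=0$. For the second, pass to a subinterval on which $L''$ has rank $c$ and $L=UV^\top$, with $U,V$ of full column rank $a'\le a$. Shrink it so that $[U~U']$ and $[V~V']$ have constant ranks $a'+\alpha$ and $a'+\beta$. At any one point, choose bases in which $U=V=\binom{I}{0}$. There
\[
L'=\begin{pmatrix}*&V_2^\top\\ U_2&0\end{pmatrix},
\]
where the lower blocks $U_2,V_2$ of $U',V'$ have ranks $\alpha,\beta$. So $\alpha+\beta\le b$. Transposing if necessary, assume $\alpha\le\lfloor b/2\rfloor$.

On a smaller interval, choose a matrix $T$ made of $\alpha$ columns of $U'$ such that $[U~T]$ has full column rank. Then $U'=[U~T]\,S$ for a smooth matrix $S$. Differentiating shows that the columns of $U,U',U''$ lie in the column space of $[U~T~T']$. So do the columns of $L''$, and hence $c\le a+2\alpha$.

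\emph{Building blocks.} For rational matrices, rank triples add under block-diagonal sums. The size does not matter, since multiplying on both sides by generic constant matrices produces an $n\times n$ function with the same three ranks. Diagonal matrices with entries in $\{0,1,t,t^2\}$ give every nonincreasing triple. With $u_k=(1,t,\dots,t^{k-1})^\top$, we also have the following blocks.
\[
\begin{array}{c|ccccc}
L& u_2u_2^\top& u_2u_3^\top& u_3u_3^\top& \int_0^tu_2u_2^\top& u_4(u_4')^\top-u_4'u_4^\top\\ \hline
(r_0,r_1,r_2)&(1,2,1)&(1,2,2)&(1,2,3)&(2,1,2)&(2,2,4)
\end{array}
\]
The first four are checked directly. For the last, write $x\wedge y=xy^\top-yx^\top$ and $u=u_4$. The three matrices are $u\wedge u'$, $u\wedge u''$ and $u\wedge u'''+u'\wedge u''$, and the vectors $u,u',u'',u'''$ are independent.

\emph{Sufficiency for $b\le a$.} We use induction on $b$. If $c\le b$, the triple is nonincreasing. If $c\ge b+2$, then $b\ge2$, and subtracting $(2,2,4)$ preserves all the conditions. Let $c=b+1$, so that $b\ge1$. If $b\ge2$, subtract $(1,2,3)$. If $b=1$, the second condition gives $a\ge2$, and we subtract $(2,1,2)$. In both cases a nonincreasing triple remains.

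\emph{Sufficiency for $b>a$.} Put $\delta=b-a$, so that $1\le\delta\le\Delta_c(a)\le a$ and $c\ge1$. Suppose first that $c\le\delta$. Split $\delta$ into $c$ positive parts that differ by at most one. By Fact~\ref{fac:squares}(a), their squares add up to $\phi_c(\delta)\le a$. Lemma~\ref{lem:lower} with $j=1$ and $m=2$ then gives exactly $(a,b,c)$.

Suppose next that $c>\delta$. Put $e=a-\delta$ and $c_1=\min\{c,3\delta\}$. A sum of $\delta$ blocks of the first three kinds gives $(\delta,2\delta,c_1)$. The second condition reads $c\le3\delta+e+2\lfloor e/2\rfloor$. So the remainder $(e,e,c-c_1)$ satisfies all three conditions and is covered by the case $b\le a$.
\end{proof}

\begin{theorem}[negative result, no finite linear description]
For every $k\ge3$, the closed convex cone generated by the rank sequences $(r_0,\dots,r_{k-1})$ is not polyhedral. In particular, these sequences, taken over all matrix sizes, are not the integer solutions of finitely many homogeneous rational linear inequalities. Nor are they the sums of finitely many basic rank profiles.
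\end{theorem}

\begin{proof}
Suppose that the cone is polyhedral. Then so is its projection $\mathcal C$ to the first three coordinates. By \eqref{eq:landau}, $\mathcal C$ lies in the closed convex cone $\{(a,b,c)\in\R_{\ge0}^3: b\le a+\sqrt{ac}\}$. By Lemma~\ref{lem:lower}, it contains $v_p=(p^2,p^2+p,1)$ for every integer $p\ge1$. On $\mathcal C$ we have
\[
a+p^2c-2p(b-a)\ \ge\ (\sqrt a-p\sqrt c)^2\ \ge\ 0 .
\]
The left side vanishes exactly when $a=p^2c$ and $b-a=pc$, that is, on the ray through $v_p$. So $\mathcal C$ has infinitely many extreme rays, which is a contradiction. Either of the two finite descriptions would make the cone polyhedral.
\end{proof}

\end{document}
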